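\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mc}{\mathcal}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textnormal{Consistent feature selection for neural networks\\ in nearly linear time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Knowing which inputs drive the output is a basic requirement for using neural networks in the sciences.
Penalized estimators such as the adaptive group lasso identify these inputs consistently, but the guarantee concerns a global minimizer of a non-convex objective.
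Tractable alternatives assume that significant features have a detectable low-order effect, and the regression function of a network need not have one.
In this work, we prove that a network with one hidden layer and hyperbolic tangent activation function cannot hide a feature: for every width and every choice of weights, varying a single significant feature changes the distribution of the output.
This holds for bounded inputs with a density bounded below, and for Gaussian inputs, where the second moment already changes.
It follows that the significant features of a fixed network can be selected exactly among $p$ candidates from $O(\log p)$ samples, in time nearly linear in the size of the data.
The result covers independent bounded features, dependent bounded features with approximately known conditional densities, and Gaussian features with unknown covariance.
In contrast, finding $s$ significant features can have query cost of order $p^s$ for methods based on gradients of the squared loss, and for all statistical query methods if the activation function is the ReLU.
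\end{abstract}

\section{Introduction}

When a neural network is fitted to medical or engineering data, the list of inputs that affect the response is often more valuable than the predictions.
The list is typically short, while the number $p$ of candidates may far exceed the sample size $n$.
A feature selection method for this setting should be correct with high probability, should need few samples, and should be computable.

The most common approach is to penalize the weights of the first layer, grouped by input \citep{scardapane2017,feng2017}.
\citet{dinh2020a} proved that the Adaptive Group Lasso is consistent for feature selection when the data come from an irreducible network with one hidden layer and hyperbolic tangent activation function.
The result was extended to analytic deep networks by \citet{dinh2020b}, and related guarantees now exist in high dimensions \citep{tan2026}.
These theorems describe minimizers of non-convex objectives and do not say how to find them.

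There is a real obstacle behind this gap. For a set $S$ of $s$ features, consider the network
\begin{equation}
P_S(x)=\sum_{e\in\{-1,1\}^s} e_1\cdots e_s\,\tanh(e\cdot x_S+1),
\label{eq:parity}
\end{equation}
a construction of the type used by \citet{goel2020}.
It is irreducible, and it is odd in each of its inputs.
If the features are independent and symmetric, no set of fewer than $s$ of them has any effect on the conditional mean of the response.
The network thus resembles a parity function, for which nothing essentially faster than a search through $p^{\Omega(s)}$ subsets is known.

In another direction, several methods avoid global optimization by assuming that the significant features are easy to detect.
Independence screening assumes that each of them is marginally associated with the response \citep{fan2008,li2012}.
The kernel method of \citet{ruan2021} recovers main effects and hierarchical interactions.
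For neural networks, the method of \citet{du2025} uses $O(s\log p)$ Gaussian samples and assumes that the expected Hessian of the link function is non-singular; for \eqref{eq:parity} with $s\ge3$, this matrix is zero.
Transforming the response is known to help.
It leads to efficient algorithms for ReLU networks and other multi-index models with Gaussian inputs, using a number of samples at least linear in $p$ \citep{chen2021,damian2025}.
Closest to our work, \citet{joshi2024} showed that, for independent features, the query cost of feature selection is governed by the sizes of the sets of features that are detectably dependent on the response.
Their theorem leaves these sizes to be determined for each model.

We determine them for the model of \citet{dinh2020a}, and the answer is always one.
For every network with one hidden layer and hyperbolic tangent activation function, each significant feature changes the distribution of the output on its own (Theorems \ref{thm:bounded} and \ref{thm:gauss}).
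The assumption behind independence screening is therefore a theorem for these networks.
A statement of this kind is easy to obtain for generic weights.
The point is that there are no exceptional weights, which also makes the signal strength uniform over compact families of networks.
We deduce that exact feature selection is possible from $O(\log p)$ samples in $O(np\log^2n)$ operations, for bounded features (Theorem \ref{thm:main1}) and for Gaussian features with unknown covariance and no irrepresentable condition (Theorem \ref{thm:main2}).
To our knowledge, this is the first guarantee for all such networks in which the exponent of $p$ in the running time does not grow with the size of the network.

Our proofs use the complex poles of the hyperbolic tangent, a classical tool in the study of identifiability \citep{fefferman1994,fukumizu1996}.
In that setting, the whole input-output map is available.
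Here all inputs but one are integrated out, which smears the poles and allows different nodes to cancel exactly, as they do in \eqref{eq:parity}.
The new step is to show that they cannot cancel in suitable even moments.

\section{Mathematical framework}

\subsection{Generating model}

Unless stated otherwise, a \emph{network} is a function of the form
\[
f(x)=b_0+\sum_{j=1}^{H}w_j\tanh(W_j\cdot x+b_j),\qquad x\in\R^p,
\]
with arbitrary real weights.
Logistic networks are included, since the logistic function equals $(1+\tanh(z/2))/2$.
The data $\{(X_i,Y_i)\}_{i=1}^n$ are independent copies of $(X,Y)$, where
\[
Y=f(X)+\epsilon
\]
and the noise $\epsilon$ is independent of $X$.
The law of $\epsilon$ is fixed but arbitrary and unknown.

We write $X^{[k]}$ for the $k$-th feature, $X^{[A]}$ for the features in a set $A$, and $X^{[-k]}$ for all features but the $k$-th.
Feature $k$ is \emph{significant} if $f$ depends on its $k$-th argument, and $S$ denotes the set of significant features.
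We assume that $p\ge2$ and that $S$ is not empty.
The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.
We consider two kinds of inputs.

\begin{Assumption}[Bounded inputs]
$X$ has a density on $[-1,1]^p$. For some $\kappa\ge1$ and every $k$, the conditional density $p_k$ of $X^{[k]}$ given $X^{[-k]}$ is at least $1/(2\kappa)$ on $[-1,1]$.
\label{as:bounded}
\end{Assumption}

\begin{Assumption}[Gaussian inputs]
$X\sim\mc N(0,\Sigma)$, where $\Sigma$ is unknown, has unit diagonal, and has smallest eigenvalue at least $1/\kappa$.
\label{as:gauss}
\end{Assumption}

For fixed $p$, Assumption \ref{as:bounded} holds for every positive continuous density on the closed cube.

\subsection{Faithfulness of the feed-forward neural network model}

In this subsection we single out one input $t\in\R$ and collect the others in $x\in\R^d$, $d\ge0$.
We borrow the following term from graphical models \citep{spirtes2000}.

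\begin{Definition}
Let $T$ and $X'$ be independent, and let $f(t,x)$ be a function that depends on $t$.
We say that $f$ is \textbf{faithful} for $(T,X')$ if $f(T,X')$ is not independent of $T$.
\end{Definition}

Analytic functions need not be faithful: $\cos(\pi(t+x))$ is not when $T$ and $X'$ are uniform on $[-1,1]$.

Suppose that a network depends on $t$.
After flipping signs, merging identical nodes and deleting nodes with zero output weight, as in \citet{sussmann1992}, it takes the form
\begin{equation}
f(t,x)=g(x)+\sum_{j=1}^{N}w_j\tanh(u_jt+a_j\cdot x+b_j),
\label{eq:reduced}
\end{equation}
where $N\ge1$, $u_j>0$, $w_j\ne0$, the triples $(u_j,a_j,b_j)$ are distinct, and $g$ is bounded and continuous.

\begin{Theorem}[Faithfulness for bounded inputs]
Let $X'$ take values in $K=[-1,1]^d$, and let its law dominate a positive multiple of the uniform law on $K$.
If the network $f(t,x)$ depends on $t$, then for every even integer $m>d$, the function
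\[
M(t)=\E\big[f(t,X')^m\big]
\]
is analytic on $\R$ and is not constant.
In particular, $f$ is faithful for $(T,X')$ whenever $T$ has a density.
\label{thm:bounded}
\end{Theorem}

\begin{proof}
Use the form \eqref{eq:reduced}, and let $u=\max_ju_j$, $I=\{j:u_j=u\}$ and $h=\pi/(2u)$.
The function $\tanh$ is holomorphic and bounded on every strip $|\operatorname{Im}z|\le\theta$ with $\theta<\pi/2$.
Hence $M$ is holomorphic on the strip $|\operatorname{Im}t|<h$.
Assume that $M$ is equal to a constant $M_0$ on $\R$, and thus on this strip.

We approach the rightmost pole on the upper edge of the strip.
Choose $t_0\in\R$ such that the affine functions $\ell_j(x)=ut_0+a_j\cdot x+b_j$ satisfy
\[
\min_{j\in I}\,\min_{x\in K}\ell_j(x)=0.
\]
Fix $\delta\in(0,1]$ and let $t=t_0+\delta/u+\ii y$ with $0\le y\le h$.
For $x\in K$, the argument of a node $j\in I$ has real part at least $\delta$, and the argument of any other node has imaginary part in $[0,u_jh]\subset[0,\pi/2)$.
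So $f(t,x)$ is continuous in $(y,x)\in[0,h]\times K$.
Letting $y\uparrow h$ gives
\[
\E\big[f(t_\delta,X')^m\big]=M_0,\qquad t_\delta=t_0+\delta/u+\ii h.
\]
For $z>0$ we have $\tanh(z+\ii\pi/2)=\coth z$ and $0\le\coth z-1/z\le1$. Therefore
\[
|f(t_\delta,x)-F_\delta(x)|\le C,\qquad\text{where}\qquad F_\delta(x)=\sum_{j\in I}\frac{w_j}{\delta+\ell_j(x)},
\]
and $C$ depends on neither $\delta$ nor $x\in K$.
Since $F_\delta$ is real and $m$ is even, the binomial theorem gives $\operatorname{Re}\,[f(t_\delta,x)^m]\ge F_\delta(x)^m/2-C'$.
Taking expectations and using the lower bound on the law of $X'$, we obtain
\begin{equation}
\sup_{0<\delta\le1}\int_KF_\delta(x)^m\,dx<\infty.
\label{eq:finite}
\end{equation}

Now choose $x_0\in K$ such that $I_0=\{j\in I:\ell_j(x_0)=0\}$ is not empty.
For $\xi\in K$, the point $x=(1-\delta)x_0+\delta\xi$ lies in $K$, and $\ell_j(x)=(1-\delta)\ell_j(x_0)+\delta\ell_j(\xi)$.
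As $\delta\to0$, uniformly in $\xi\in K$,
\[
\delta F_\delta\big((1-\delta)x_0+\delta\xi\big)\to Q(\xi):=\sum_{j\in I_0}\frac{w_j}{1+\ell_j(\xi)}.
\]
Restricting the integral to these points yields
\[
\int_KF_\delta(x)^m\,dx\ge\delta^{d-m}\left(\int_KQ(\xi)^m\,d\xi+o(1)\right).
\]
Since $m>d$, \eqref{eq:finite} forces $Q=0$ on $K$.

The functions $\ell_j$, $j\in I_0$, are distinct, so their values are distinct at some $\xi\in K$.
We have $\sum_{j\in I_0}w_j/(1+\theta\ell_j(\xi))=Q((1-\theta)x_0+\theta\xi)=0$ for $0\le\theta\le1$.
Expanding in $\theta$ gives $\sum_{j\in I_0}w_j\ell_j(\xi)^l=0$ for all $l\ge0$.
This Vandermonde system implies that $w_j=0$ for $j\in I_0$, a contradiction.

Finally, if $T$ has a density and is independent of $f(T,X')$, then $M$ is constant on a set of positive measure, and hence everywhere.
\end{proof}

For Gaussian inputs there is in general no rightmost pole, and this argument does not apply.
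We instead undo the Gaussian smoothing in an asymptotic expansion of the second moment.

\begin{Theorem}[Faithfulness for Gaussian inputs]
Let $X'\sim\mc N(0,I_d)$.
If the network $f(t,x)$ depends on $t$, then the continuous function
\[
M(t)=\E\big[f(t,X')^2\big]
\]
is not constant on $\R$.
In particular, $f$ is faithful for $(T,X')$ when $T\sim\mc N(0,1)$.
\label{thm:gauss}
\end{Theorem}

\begin{proof}
In \eqref{eq:reduced}, put $v_j=-a_j/u_j$ and $c_j=-b_j/u_j$, so that the triples $(u_j,v_j,c_j)$ are distinct.
After adding a constant to $g$,
\[
f(t,x)=g(x)+\sum_{j=1}^Nh_j(t-v_j\cdot x),\qquad h_j(z)=w_j\big(\tanh(u_j(z-c_j))-1\big).
\]
Let $\Lambda_j=\{2u_j,4u_j,6u_j,\ldots\}$.
Since $\tanh y-1=-2e^{-2y}/(1+e^{-2y})$, we have
\begin{equation}
h_j(z)=\sum_{\lambda\in\Lambda_j}\alpha_j(\lambda)e^{-\lambda z}\quad\text{for }\operatorname{Re}z>c_j,
\qquad\text{with }|\alpha_j(\lambda)|=2|w_j|e^{\lambda c_j}.
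\label{eq:series}
\end{equation}
Moreover, for \emph{every} real $z$, the first $L$ terms approximate $h_j(z)$ with error at most $2|w_j|e^{-2(L+1)u_j(z-c_j)}$.

\medskip\noindent\emph{Expansion at infinity.}
Insert the truncated series in $M(t)$.
All exponential moments of $X'$ are finite, so the error is $O(e^{-2(L+1)t\min_ju_j})$ as $t\to+\infty$.
Hence $M$ has the asymptotic expansion $\E[g(X')^2]+\sum_{\gamma>0}\mu(\gamma)e^{-\gamma t}$, where
\begin{align}
\mu(\gamma)={}&2\sum_{j:\,\gamma\in\Lambda_j}\alpha_j(\gamma)\,\E\big[g(X')e^{\gamma v_j\cdot X'}\big]\nonumber\\
&+\sum_{j,l}\ \sum_{\substack{\lambda\in\Lambda_j,\ \lambda'\in\Lambda_l\\ \lambda+\lambda'=\gamma}}\alpha_j(\lambda)\alpha_l(\lambda')\,e^{\|\lambda v_j+\lambda'v_l\|^2/2}.
\label{eq:coef}
\end{align}
Every bounded interval contains finitely many of the exponents $\gamma$.
Assume that $M$ is constant.
By uniqueness of asymptotic expansions, $\mu(\gamma)=0$ for all $\gamma$.

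\medskip\noindent\emph{Removing the smoothing.}
Let $\sigma=\max_j\|v_j\|$, call $j$ \emph{extreme} if $\|v_j\|=\sigma$, and let $c$ be the largest value of $c_j$ over extreme $j$.
Fix $z$ with $\operatorname{Re}z=c+\delta$, where $0<\delta\le1$.
We multiply \eqref{eq:coef} by $e^{-\gamma^2\sigma^2/2-\gamma z}$ and sum over $\gamma$.
The total is zero, and the bounds below show that the individual terms are absolutely summable.
Define
\[
\theta_j(\lambda)=\exp\Big(\lambda(c_j-c)-\tfrac12\lambda^2(\sigma^2-\|v_j\|^2)\Big).
\]
Then $\theta_j\le1$ if $j$ is extreme, and $\sum_{\lambda\in\Lambda_j}\theta_j(\lambda)<\infty$ otherwise.

Since $g$ is bounded, a term from the first line of \eqref{eq:coef} contributes at most $C\theta_j(\gamma)e^{-\gamma\delta}$ in modulus.
These terms sum to $O(1/\delta)$.
For the second line, we use the identity
\[
\|\lambda v_j+\lambda'v_l\|^2=(\lambda+\lambda')\big(\lambda\|v_j\|^2+\lambda'\|v_l\|^2\big)-\lambda\lambda'\|v_j-v_l\|^2.
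\]
It shows that the term indexed by $(j,l,\lambda,\lambda')$ contributes at most
\[
C\,\theta_j(\lambda)\,\theta_l(\lambda')\,e^{-\lambda\lambda'\|v_j-v_l\|^2/2}\,e^{-(\lambda+\lambda')\delta}.
\]
If $v_j\ne v_l$, or if $v_j=v_l$ and $j$ is not extreme, the sum of these bounds over $\lambda,\lambda'$ is $O(1)$ uniformly in $\delta$.
If $v_j=v_l$ and $j$ is extreme, the Gaussian factors cancel exactly, and the terms sum to $h_j(z)h_l(z)$ by \eqref{eq:series}.
We conclude that, uniformly in $\operatorname{Im}z$,
\begin{equation}
\sum_{v:\,\|v\|=\sigma}\Big(\sum_{j:\,v_j=v}h_j(z)\Big)^2=O(1/\delta).
\label{eq:simple}
\end{equation}

\medskip\noindent\emph{A double pole.}
Let $u$ be the largest value of $u_j$ over extreme $j$ with $c_j=c$, and let $I$ be the set of extreme $j$ with $(u_j,c_j)=(u,c)$.
Take $z=c+\delta+\ii\pi/(2u)$ and let $\delta\to0$.
For $j\in I$, we have $h_j(z)=w_j/(u\delta)+O(1)$.
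For any other extreme $j$, either $c_j<c$, or $c_j=c$ and $u_j<u$; in both cases $h_j(z)=O(1)$.
Different elements of $I$ have different vectors $v_j$.
The left side of \eqref{eq:simple} is therefore
\[
\frac{1}{u^2\delta^2}\sum_{j\in I}w_j^2+O(1/\delta),
\]
which is a contradiction.
\end{proof}

The difficulty in both theorems comes from the nodes that are not connected to $t$.
When there are none, a short argument works at any depth.

\begin{Proposition}[Deep networks with a fully connected first layer]
Let $X'$ be as in Theorem \ref{thm:bounded}, and let
\[
f(t,x)=G\big(\tanh(u_1t+a_1\cdot x+b_1),\ldots,\tanh(u_Ht+a_H\cdot x+b_H)\big),
\]
where $G$ is real analytic on a neighborhood of $[-1,1]^H$ and all $u_j\ne0$.
If $f$ is not constant, then it is faithful for $(T,X')$ whenever $T$ has a density.
\label{prop:deep}
\end{Proposition}

\begin{proof}
Since $K$ is compact, the mean and the variance of $f(t,X')$ are analytic on $\R$.
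If $T$ is independent of $f(T,X')$, both are constant.
As $t\to+\infty$, $f(t,\cdot)$ converges uniformly on $K$ to a constant, so the variance is zero.
Hence $f$ is constant on $\R\times K$, and thus everywhere.
\end{proof}

\section{Feature selection for neural networks}

The results above suggest examining one feature at a time.
The procedure has two steps.

\paragraph{Step 1:} The feature is decoupled from the other features, by reweighting the sample or by taking a residual.
\paragraph{Step 2:} A measure of its dependence with the response is compared with an explicit threshold.

\medskip
The procedure does not use the width, the sparsity, or the law of the noise.

\subsection{The dependence score}

For an integer $J\ge1$, let
\[
\phi(y)=\Big(\frac{e^{\ii y/a}}{2a}\Big)_{a=1}^J\in\mathbb C^J.
\]
For every $J$, we have $\|\phi(y)\|\le1$ and $\|\phi(y)-\phi(y')\|\le|y-y'|$.
The score of a pair $(Y,T)$ is
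\[
D_J(Y,T)=\big\|\E[\phi(Y)\otimes\phi(T)]-\E[\phi(Y)]\otimes\E[\phi(T)]\big\|.
\]
This is a version of the Hilbert--Schmidt independence criterion \citep{gretton2005}.
It is non-decreasing in $J$, and it vanishes when $Y$ and $T$ are independent.
Given values $T_i$ and weights $\omega_i$, its empirical version is
\[
\hat D=\Big\|\frac1n\sum_{i=1}^n\omega_i\,\phi(Y_i)\otimes\phi(T_i)-\Big(\frac1n\sum_{i=1}^n\omega_i\phi(Y_i)\Big)\otimes\Big(\frac1n\sum_{i=1}^n\omega_i\phi(T_i)\Big)\Big\|.
\]
The procedures use $J=\lceil\log n\rceil$, so one score costs $O(n\log^2n)$ operations.
We fix an error probability $\delta\in(0,1)$.

\subsection{Weighted screening and stepwise screening}

\paragraph{Bounded inputs:}
If the features are independent, set $\omega_k(x)=1$; their marginal laws need not be known.
Otherwise, use the inverse probability weights \citep{robins2000}
\[
\omega_k(x)=\frac{1}{2\,p_k(x^{[k]}\mid x^{[-k]})}\le\kappa.
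\]
As in the model-X setting \citep{candes2018}, we suppose that these are known approximately, for instance from unlabeled data.
That is, we are given functions $\hat\omega_k$ with values in $[0,\kappa]$, not depending on the sample, and a number $\eta$ with $\E|\hat\omega_k(X)-\omega_k(X)|\le\eta$ for all $k$.
For independent features, $\hat\omega_k=1$ and $\eta=0$.

Let $\hat D_k$ be the empirical score with $T_i=X_i^{[k]}$ and $\omega_i=\hat\omega_k(X_i)$.
The \emph{weighted screening} estimator is
\[
\hat S=\{k:\hat D_k>\tau\},\qquad\tau=4\eta+\frac{4\kappa\big(1+\sqrt{2\log(3p/\delta)}\big)}{\sqrt n}.
\]

\paragraph{Gaussian inputs:}
For $k\notin A$, regress the $k$-th column of the design matrix on the columns in $A$, without intercept, and rescale the vector of residuals to have norm $\sqrt n$.
Let $\hat D_{k|A}$ be the empirical score with these residuals as the $T_i$ and with $\omega_i=1$.
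Define
\[
\tau_m=\frac{20\,x_m}{\sqrt n},\qquad x_m=\sqrt{2\log\big(6(2p)^{m+1}/\delta\big)}.
\]
Start from $A=\emptyset$.
As long as some $k\notin A$ satisfies $\hat D_{k|A}>\tau_{|A|}$, add to $A$ a feature that maximizes $\hat D_{k|A}$.
With the final set $A$, the \emph{stepwise screening} estimator is
\[
\tilde S=\{k\in A:\hat D_{k|A\setminus\{k\}}>\tau_{|A|-1}\}.
\]
Greedy addition followed by pruning is a standard scheme.
Our bound on the number of additions follows an idea that \citet{bresler2015} used for Ising models.

\section{Consistent feature selection via screening}

We first turn faithfulness into lower bounds on the score, and then compare these bounds with the sampling error.

\subsection{Bounds on the dependence score}

The following standard estimate is proved in the Appendix.

\begin{Lemma}[Deviation bound]
Let $\omega\ge0$ and $\hat\omega\in[0,\kappa]$ be random variables with $\E\omega=1$ and $\E|\hat\omega-\omega|\le\eta$.
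Let $D$ be the score of $(Y,T)$ under the law reweighted by $\omega$, and let $\hat D$ be computed from $n$ independent copies of $(Y,T,\hat\omega)$.
If $x\ge0$ and $\Delta:=\eta+\kappa(1+x)/\sqrt n\le1$, then $|\hat D-D|\le4\Delta$ with probability at least $1-3e^{-x^2/2}$.
\label{lem:deviation}
\end{Lemma}

Let $\chi$ be the characteristic function of $\epsilon$.
Since $\chi$ is continuous and $\chi(0)=1$, we can fix $a_0$ such that $\chi(1/a)\ne0$ for all integers $a\ge a_0$.
For complex random variables, we write $\Cov(\xi,\xi')=\E[\xi\xi']-\E[\xi]\E[\xi']$.

\begin{Lemma}
Let $V$ be bounded, let $T$ be bounded or Gaussian, and let $\epsilon$ be independent of $(V,T)$.
If $V$ and $T$ are not independent, then $\Cov(e^{\ii V/a},e^{\ii T/b})\ne0$ for some integers $a\ge a_0$ and $b\ge1$.
Consequently, $D_J(V+\epsilon,T)>0$ for all large $J$.
\label{lem:separate}
\end{Lemma}

\begin{proof}
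The function $(y,z)\mapsto\Cov(e^{\ii yV},e^{\ii zT})$ is entire.
If it vanishes at all the points $(1/a,1/b)$, the identity theorem in each variable shows that it vanishes everywhere.
Then $V$ and $T$ are independent.
Adding $\epsilon$ to $V$ multiplies the covariance by $\chi(1/a)\ne0$.
\end{proof}

Let $\mc F(H,s,B,\beta)$ be the class of networks with at most $H$ hidden nodes, at most $s$ significant features, all weights and biases in $[-B,B]$, and
\begin{equation}
\max\big\{|f(x)-f(y)|:\ x,y\in[-1,1]^p,\ x^{[-k]}=y^{[-k]}\big\}\ge\beta\qquad\forall k\in S.
\label{eq:betamin}
\end{equation}
Condition \eqref{eq:betamin} only asks that a significant feature matter somewhere in the cube.
By analyticity, every network belongs to such a class with $\beta>0$.

\begin{Lemma}[Information bound for bounded inputs]
Under Assumption \ref{as:bounded}, let $D_k$ be the score of $(Y,X^{[k]})$ under the law reweighted by $\omega_k(X)$.
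Then $D_k=0$ for $k\notin S$.
Moreover, for $\beta>0$ there exist $\rho\in(0,1]$ and $J_0$, depending only on $(H,s,B,\beta,\kappa)$ and the law of $\epsilon$, such that
\[
D_k\ge\rho\qquad\text{for all }f\in\mc F(H,s,B,\beta),\ k\in S,\ J\ge J_0.
\]
\label{lem:info1}
\end{Lemma}

\begin{proof}
Under the reweighted law, $X^{[k]}$, $X^{[-k]}$ and $\epsilon$ are independent, the last two keep their original laws, and $X^{[k]}$ has a density of at least $1/(2\kappa)$.
The first claim follows.

Let $k\in S$ and $d=|S|-1$.
There are finitely many possible values of $d$, so we may fix it.
By averaging, the conditional density of one feature given any subset of the others is at least $1/(2\kappa)$.
By the chain rule, the laws of $T=X^{[k]}$ and $X'=X^{[S\setminus\{k\}]}$ both dominate $\kappa^{-s}$ times the uniform law.
The pairs of probability laws on $[-1,1]$ and $[-1,1]^d$ with this property form a weakly compact set.
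Setting the non-significant inputs to zero, we regard $f$ as a network on $\R^{1+d}$.
Its weights lie in the compact set defined by the bound $B$ and by \eqref{eq:betamin} for the first input.

On the product of these compact sets, $D_J(f(T,X')+\epsilon,T)$ is continuous and non-decreasing in $J$.
At each point, $f(T,X')$ is not independent of $T$, since otherwise the function $M$ of Theorem \ref{thm:bounded} would be constant on $[-1,1]$.
By Lemma \ref{lem:separate}, the increasing open sets $\{D_J>0\}$ cover the product.
Hence some $D_{J_0}$ is positive everywhere, and it has a positive minimum.
\end{proof}

For Gaussian inputs, we separate the shape of the network from its position in $\R^p$.
Choose $U\in\R^{r\times p}$ such that $U\Sigma U^\top=I_r$ and the kernel of $U$ is the space of directions along which $f$ is constant.
Then
\begin{equation}
f(x)=F(Ux),
\label{eq:link}
\end{equation}
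where $F$ is a network on $\R^r$ that is not constant along any direction.
The significant features correspond to the non-zero columns of $U$.

\begin{Lemma}[Information bound for Gaussian inputs]
There exist $c_0\in(0,1]$ and integers $\nu,J_0\ge1$, depending only on $F$ and the law of $\epsilon$, with the following property.
If $Z\sim\mc N(0,I_r)$ and $T\sim\mc N(0,1)$ are jointly Gaussian and independent of $\epsilon$, and $v=\E[TZ]$, then
\[
D_J(F(Z)+\epsilon,T)\ge c_0\|v\|^\nu\qquad\forall J\ge J_0.
\]
\label{lem:info2}
\end{Lemma}

\begin{proof}
We have $\|v\|\le1$, and the score is a continuous function $D_J(v)$ of $v$.
We may write $Z=vT+(I_r-vv^\top)^{1/2}X'$, where $X'\sim\mc N(0,I_r)$ is independent of $T$.
The linear map $(t,x)\mapsto vt+(I_r-vv^\top)^{1/2}x$ is onto.
If $v\ne0$, its composition with $F$ is therefore a network that depends on $t$.
By Theorem \ref{thm:gauss}, $F(Z)$ and $T$ are not independent.

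Since $T-v\cdot Z$ is independent of $Z$ and has variance $1-\|v\|^2$,
\[
\Cov\big(e^{\ii F(Z)/a},e^{\ii T/b}\big)=e^{-1/(2b^2)}\,G_a(v/b),
\]
where
\[
G_a(\xi)=e^{\xi\cdot\xi/2}\,\E\big[e^{\ii F(Z)/a+\ii\xi\cdot Z}\big]-\E\big[e^{\ii F(Z)/a}\big].
\]
The function $G_a$ is entire and vanishes at zero.
Write $G_a=\sum_{l\ge1}G_{a,l}$, where $G_{a,l}$ is a homogeneous polynomial of degree $l$.
By Lemma \ref{lem:separate}, the polynomials $G_{a,l}$ with $a\ge a_0$ have no common zero on the unit sphere of $\R^r$.
By compactness and homogeneity, there exist $\nu\ge a_0$ and $c_1>0$ such that
\[
\max_{a_0\le a\le\nu}\ \max_{1\le l\le\nu}|G_{a,l}(v)|\ge c_1\|v\|^\nu\qquad\text{for }\|v\|\le1.
\]
For $a,b\le\nu$, we have $G_a(v/b)=\sum_{l=1}^\nu b^{-l}G_{a,l}(v)+O(\|v\|^{\nu+1})$.
The Vandermonde matrix $(b^{-l})_{b,l=1}^\nu$ is invertible, so
\[
D_\nu(v)\ge c_2\|v\|^\nu-C\|v\|^{\nu+1}
\]
for some $c_2>0$.
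This proves the claim on a ball $\|v\|\le c_3$.
On the compact set $c_3\le\|v\|\le1$, Lemma \ref{lem:separate} and the covering argument of Lemma \ref{lem:info1} give $J_0\ge\nu$ such that $D_{J_0}$ has a positive minimum.
\end{proof}

\subsection{Feature selection consistency of screening}

We can now state the two main selection results.

\begin{Theorem}[Feature selection consistency for bounded inputs]
For $\beta>0$, there exist $C,\eta_0>0$, depending only on $(H,s,B,\beta,\kappa)$ and the law of $\epsilon$, such that the following holds under Assumption \ref{as:bounded}.
If $f\in\mc F(H,s,B,\beta)$, $\eta\le\eta_0$ and
\[
n\ge C\log(p/\delta),
\]
then $\hat S=S$ with probability at least $1-\delta$.
Given the weights $\hat\omega_k(X_i)$, computing $\hat S$ takes $O(np\log^2n)$ operations.

The same conclusion holds for a hyperbolic tangent network of any depth in which the first hidden layer is fully connected to the significant features and to no others, with constants depending on $\kappa$, the law of $\epsilon$, and the network as a function of $x^{[S]}$.
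\label{thm:main1}
\end{Theorem}

\begin{proof}
Take $\rho$ and $J_0$ from Lemma \ref{lem:info1}, and let $\eta_0=\rho/20$.
For $C$ large enough, $J\ge J_0$ and $\tau<\rho/2$.
Lemma \ref{lem:deviation} with $x=\sqrt{2\log(3p/\delta)}$ and a union bound give
\[
|\hat D_k-D_k|\le\tau\qquad\forall k=1,\ldots,p
\]
with probability at least $1-\delta$.
On this event, $\hat D_k\le\tau$ for $k\notin S$, and $\hat D_k\ge\rho-\tau>\tau$ for $k\in S$.
The running time is that of computing $p$ scores.

For a deep network, repeat the proof of Lemma \ref{lem:info1} with the weights held fixed.
If $f(T,X')$ were independent of $T$, the mean and variance of $f(t,X')$ would be constant on $[-1,1]$, which the proof of Proposition \ref{prop:deep} rules out.
\end{proof}

With Gaussian noise of positive variance, Fano's inequality shows that order $\log p$ samples are necessary even when $s=1$.

\begin{Theorem}[Feature selection consistency for Gaussian inputs]
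Under Assumption \ref{as:gauss}, write $f$ as in \eqref{eq:link}, and let $\beta$ be the smallest norm of a non-zero column of $U$.
There exist $C$ and $\nu$, depending only on $F$ and the law of $\epsilon$, such that if
\[
n\ge C\,(\kappa/\beta)^{4\nu}\log(p/\delta),
\]
then with probability at least $1-\delta$, we have $\tilde S=S$ and the procedure takes at most $C(\kappa/\beta)^{2\nu}np\log^2n$ operations.
\label{thm:main2}
\end{Theorem}

Here the number $s$ of significant features may grow.
If $F$ and $\kappa$ are fixed and $\beta$ is of order $s^{-1/2}$, then $\mathrm{poly}(s)\log p$ samples suffice.

\begin{proof}
For $k\notin A$, let $R_{k|A}$ be $X^{[k]}-\E[X^{[k]}\mid X^{[A]}]$ divided by its standard deviation, and let $D_{k|A}=D_J(Y,R_{k|A})$.
Take $c_0,\nu,J_0$ from Lemma \ref{lem:info2}, and put $\rho=c_0(\beta/\kappa)^\nu$.
Since $U\Sigma U^\top=I_r$, we have $\beta\le\sqrt\kappa\le\kappa$, so $\rho\le1$.
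For $C$ large enough, $J\ge J_0$.
We need three properties of the scores.

\begin{itemize}
\item[(i)] If $S\subset A$, then $D_{k|A}=0$ for all $k\notin A$, since $R_{k|A}$ is independent of $(X^{[A]},\epsilon)$.

\item[(ii)] If $Q=S\setminus A$ is not empty, then $D_{k|A}\ge\rho$ for some $k\in Q$.
Indeed, let $\Gamma$ be the conditional covariance of $X^{[Q]}$ given $X^{[A]}$.
Its diagonal entries are at most $1$, and its eigenvalues are at least $1/\kappa$.
Let $Z=UX$, and let $U_Q$ consist of the columns of $U$ in $Q$.
For $k\in Q$, the vector $\E[R_{k|A}Z]$ is the column of $U_Q\Gamma$ indexed by $k$, divided by $\Gamma_{kk}^{1/2}$. Thus
\[
\sum_{k\in Q}\|\E[R_{k|A}Z]\|^2\ge\|U_Q\Gamma\|^2\ge|Q|\,\beta^2/\kappa^2,
\]
and Lemma \ref{lem:info2} applies.

\item[(iii)] For distinct $k_1,\ldots,k_m$ and $A_l=\{k_1,\ldots,k_{l-1}\}$, we have $\sum_{l=1}^mD_{k_l|A_l}^2\le1$.
Indeed, the residuals $R_l=R_{k_l|A_l}$ are independent.
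For each $b$, the variables $e^{\ii R_l/b}-\E e^{\ii R_l/b}$ are therefore orthogonal, with norms at most $1$.
Bessel's inequality gives $\sum_l|\Cov(e^{\ii Y/a},e^{\ii R_l/b})|^2\le1$.
Now multiply by $(4ab)^{-2}$ and sum over $a$ and $b$.
\end{itemize}

Let $m^*=\lfloor4/\rho^2\rfloor$.
For $C$ large enough, the condition on $n$ gives $\tau_{m^*}\le\rho/4$.
By Lemma \ref{lem:residual} in the Appendix, with probability at least $1-\delta$,
\[
|\hat D_{k|A}-D_{k|A}|\le\tau_{|A|}\qquad\text{for all }|A|\le m^*\text{ and }k\notin A.
\]
Assume this event, and consider a stage with $|A|\le m^*$.
If $S\subset A$, the additions stop by (i).
Otherwise, by (ii), the largest empirical score is at least $3\rho/4>\tau_{|A|}$.
A feature $k$ is then added, and it satisfies $D_{k|A}\ge\rho/2$.
By (iii), this cannot happen $m^*+1$ times.
Hence the final set satisfies $S\subset A$ and $|A|\le m^*$.

Let $k\in A$.
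If $k\notin S$, then $D_{k|A\setminus\{k\}}=0$ by (i), and $k$ is removed.
If $k\in S$, then (ii) with $Q=\{k\}$ gives $D_{k|A\setminus\{k\}}\ge\rho$, and $k$ is kept.
Thus $\tilde S=S$.

Each addition requires at most $p$ scores and one Gram--Schmidt update of the residuals, which costs $O(np)$.
If $\mathbf X_A$ is the design matrix restricted to $A$, the residuals needed for pruning are positive multiples of the columns of $\mathbf X_A(\mathbf X_A^\top\mathbf X_A)^{-1}$, and cost $O(n|A|^2)$.
The total is $O(m^*np\log^2n)$.
\end{proof}

\section{The roles of the loss and the activation function}

We compare these results with lower bounds in the statistical query model, where an algorithm receives expectations up to an adversarial error $\tau$.
The following bounds use a standard orthogonality argument \citep{szorenyi2009} and constructions of a known type \citep{song2017,goel2020}; see also \citet{joshi2024}.
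We include the proof for completeness.

\begin{Proposition}
Let $X$ be uniform on $[-1,1]^p$, let $\epsilon\sim\mc N(0,\sigma_e^2)$ with $\sigma_e>0$, and let $S$ be an unknown set of size $s$.
Consider either of the following problems.
\begin{itemize}
\item[(i)] $f$ is the network $P_S$ in \eqref{eq:parity}, and the queries are $\E[Yg(X)]$ with $\E[g(X)^2]\le1$.
\item[(ii)] $f(x)=\operatorname{dist}\big(\sum_{k\in S}x^{[k]},2\mathbb Z\big)$, and the queries are $\E[g(X,Y)]$ with $|g|\le1$.
\end{itemize}
If a deterministic algorithm always finds $S$ from $q$ queries with error at most $\tau$, then
\[
q/\tau^2\ge c\left(\binom ps-1\right),
\]
where $c>0$ depends only on $s$ and $\sigma_e$.
\label{prop:lower}
\end{Proposition}

\begin{proof}
In (i), let $\psi_S=P_S$, and answer every query with zero.
In (ii), integrating out any one feature in $S$ makes the sum uniform modulo $2$, so the law $P_Y$ of $Y$ does not depend on $S$.
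Let $1+\psi_S$ be the density of $(X,Y)$ with respect to $P_X\otimes P_Y$, and answer every query with its expectation under this product law.
Since $0\le f\le1$, Jensen's inequality gives $\|1+\psi_S\|_{L^2}^2\le e^{1/\sigma_e^2}$.

In both cases, $\psi_S$ involves only the features in $S$, and it integrates to zero in each of them.
The functions $\psi_S$ are therefore orthogonal, with a common finite norm $L$.
Our answer to $g$ is admissible for $S$ unless $|\langle g,\psi_S\rangle|>\tau$.
By Bessel's inequality, this excludes at most $L^2/\tau^2$ sets per query.
The algorithm must exclude all sets but one.
\end{proof}

For any trained model $f_\alpha$, the gradient of the squared-error risk is $2\E[f_\alpha(X)\nabla_\alpha f_\alpha(X)]-2\E[Y\nabla_\alpha f_\alpha(X)]$, and only the second term depends on $S$.
Part (i) thus applies to gradient implementations of the empirical risk minimizer, the Group Lasso and the Adaptive Group Lasso in this query model, whatever architecture is trained.
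Their cost is of order at least $p^s$ on a network for which Theorem \ref{thm:main1} needs nearly linear time.
The model treats gradient errors as adversarial, so the bound does not cover every finite-sample implementation.

On the cube, the function in (ii) is a one-hidden-layer network with $2s$ ReLU or leaky-ReLU nodes, since it is piecewise linear in $\sum_{k\in S}x^{[k]}\in[-s,s]$ with breaks at the integers.
Faithfulness therefore fails for these activation functions.
With uniform inputs, the activation function decides whether the worst-case query cost of feature selection is linear in $p$ or of order at least $p^s$.

\section*{Discussions and future work}

We have shown that one-hidden-layer networks with hyperbolic tangent activation function are faithful for all values of their weights.
As a result, the consistency that \citet{dinh2020a} established for a global minimizer can be attained in nearly linear time, from a number of samples logarithmic in the number of features, for the input laws considered here.
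A network can then be fitted on the selected features at a cost that no longer depends on $p$.
Theorems \ref{thm:bounded} and \ref{thm:gauss} also bear on the interpretation of a given network.
The function $M$ is the partial dependence function \citep{friedman2001} of a power of $f$.
The partial dependence plot of $f$ itself can be flat for a significant feature, but that of a suitable even power cannot.

Several questions remain open.
First, our constants and the exponent $\nu$ come from compactness and are not explicit.
They can be very large, and no bound can be uniform over all widths and weights, because hyperbolic tangent networks approximate the function in Proposition \ref{prop:lower}(ii) arbitrarily well \citep[compare][]{song2017}.
Second, for dependent bounded features we need approximate conditional densities, and the cost of estimating them is not included in Theorem \ref{thm:main1}.
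Finally, for deeper networks we have proved faithfulness only when the feature is connected to every node of the first hidden layer.
We do not know whether a deep hyperbolic tangent network with a sparse first layer can hide a feature.

\appendix
\section{Proofs}

We use the bounded differences inequality and Gaussian concentration for Lipschitz functions \citep{boucheron2013}.

\subsection{Lemma \ref{lem:deviation}}

Let $V_1,\ldots,V_n$ be independent copies of a random vector with norm at most $\kappa$, and let $\bar V$ be their average.
Then $\E\|\bar V-\E\bar V\|\le\kappa/\sqrt n$, and changing one $V_i$ changes $\|\bar V-\E\bar V\|$ by at most $2\kappa/n$.
By the bounded differences inequality,
\[
\mathbb P\left[\|\bar V-\E\bar V\|>\frac{\kappa(1+x)}{\sqrt n}\right]\le e^{-x^2/2}.
\]
Apply this to the three averages in the definition of $\hat D$.
Replacing $\hat\omega$ by $\omega$ changes each of their expectations by at most $\eta$, and the resulting expectations have norm at most $1$.
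With probability at least $1-3e^{-x^2/2}$, each average is thus within $\Delta$ of its counterpart in $D$.
On this event, $|\hat D-D|\le\Delta+(2\Delta+\Delta^2)\le4\Delta$. \qed

\subsection{Scores computed from estimated residuals}

\begin{Lemma}
Under Assumption \ref{as:gauss}, let $m^*$ be an integer with $\tau_{m^*}\le1$.
With probability at least $1-\delta$, we have $|\hat D_{k|A}-D_{k|A}|\le\tau_{|A|}$ for all $|A|\le m^*$ and $k\notin A$.
\label{lem:residual}
\end{Lemma}

\begin{proof}
Fix $A$ and $k$, and write $m=|A|$ and $x=x_m$.
We have $x\ge\sqrt{m+1}$ and $20x\le\sqrt n$, so $m<n$.
Let $\mathbf R\in\R^n$ contain the values of $R_{k|A}$ in the sample.
It is a standard Gaussian vector, independent of the orthogonal projection $\Pi$ onto the span of the columns in $A$.
The rescaled empirical residual is
\[
\hat{\mathbf R}=\sqrt n\,\frac{\mathbf R-\Pi\mathbf R}{\|\mathbf R-\Pi\mathbf R\|},
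\qquad\text{so}\qquad
\|\hat{\mathbf R}-\mathbf R\|\le2\|\Pi\mathbf R\|+\big|\|\mathbf R\|-\sqrt n\big|.
\]
We have $\E[\|\Pi\mathbf R\|\mid\Pi]\le\sqrt m$ and $\sqrt n-1\le\E\|\mathbf R\|\le\sqrt n$.
By Gaussian concentration, with probability at least $1-3e^{-x^2/2}$,
\[
\|\hat{\mathbf R}-\mathbf R\|\le2(\sqrt m+x)+(1+x)\le6x.
\]
Since $\phi$ is $1$-Lipschitz and has norm at most $1$, replacing $\hat{\mathbf R}$ by $\mathbf R$ then changes the empirical score by at most $2\|\hat{\mathbf R}-\mathbf R\|/\sqrt n\le12x/\sqrt n$.
By Lemma \ref{lem:deviation} with unit weights, the score computed from $\mathbf R$ is within $4(1+x)/\sqrt n\le8x/\sqrt n$ of $D_{k|A}$ with probability at least $1-3e^{-x^2/2}$.
Hence
\[
\mathbb P\big[|\hat D_{k|A}-D_{k|A}|>\tau_m\big]\le6e^{-x_m^2/2}=\frac{\delta}{(2p)^{m+1}}.
\]
There are at most $p^{m+1}$ pairs $(A,k)$ with $|A|=m$.
Summing over these pairs and over $m\ge0$ gives a total probability of at most $\delta$.
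\end{proof}

\end{document}
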